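\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,mathtools,amssymb,amsthm,enumitem}
\usepackage[square]{natbib}

\newcommand\plus{\textsuperscript{+}}
\newcommand\modelss{\mathrel{{\mathrel|\joinrel\approx}}}
\newcommand\Names{\mathcal{N}}
\newcommand\Terms{\mathcal{T}}
\newcommand\K[1]{\mathbf{K}_{#1}\mspace{1mu}}
\newcommand\M[1]{\mathbf{M}_{#1}\mspace{1mu}}
\newcommand\G{\mathbf{G}\mspace{1mu}}
\newcommand\OO{\mathbf{O}\mspace{1mu}}
\newcommand\UP{\mathsf{UP}}
\newcommand\gnd{\mathsf{gnd}}
\newcommand\one{\mathsf{1}}
\newcommand\bb{\mathsf{b}}
\newcommand\QQ{\mathbb{Q}}
\newcommand\res{{\restriction}}
\newcommand\tow{\mathrm{tow}}
\newcommand\fn[1]{\mathrm{#1}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newenvironment{again}[1]{\par\medskip\noindent\textbf{#1.}\ \itshape}{\par\medskip}

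\title{Decidable Reasoning with Unboundedly Many Case Splits per Level\\ in a First-Order Logic of Limited Belief}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Logics of limited belief keep first-order reasoning decidable by granting the reasoner one case split per belief level.
In this paper, we show that it suffices to bound the number of rounds of splitting.
In Schwering's logic, reasoning in proper\plus\ knowledge bases remains decidable when every level of the knowledge operator may split an arbitrarily large finite set of terms at once.
Functions, quantifiers in queries, and nested beliefs are unrestricted, and one such level can replace a non-elementary number of ordinary ones.
As a consequence, it is decidable whether a query is believed at any level at all, provided that the functions which are equated with variables form no cycle through the sorts.
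Any such cycle, together with predicates, makes this question undecidable.
For objective queries we also determine the exact complexity of the acyclic case and of reasoning with a given number of unbounded rounds.
\end{abstract}

\section{Introduction}

An agent with incomplete knowledge often has to reason by cases, and a short argument can involve a great many of them.
Take the inference
\begin{center}``Among any three people two are acquainted, so there are three mutual acquaintances.''\end{center}
To justify it, one picks six people and goes through all the ways they could know each other.
This means asking many questions, but none of them depends on the answer to another.

Reasoning by cases is central to the logics of \emph{limited belief} that originate with \citet{LLL04}.
They avoid the undecidability of first-order logic by arranging beliefs in levels.
Level 0 holds what follows from the knowledge base (KB) by unit propagation and subsumption, and each further level permits one more case split.
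Continuing work of \citet{LL13,LL16}, \citet{S17} gave such a logic with sorts, functions, equality, and introspection.
His main theorem says that reasoning is decidable for \emph{proper\plus} KBs, which consist of universally quantified clauses.
\citet{CSS18} classified the complexity of the quantifier-free case.
\citet{LL19,LL20,LL26} later developed different logics that admit arbitrary KBs and in which every classical consequence is believed at some level; whether such a level exists is then necessarily undecidable.

Schwering's decision procedure relies on the bound on the number of splits, since this bound limits how many individuals have to be examined.
To see what happens without it, consider the KB
\begin{align*}
&\forall x\forall y\,(\neg\fn{Knows}(x,y)\lor\fn{Knows}(y,x))\land{}\\
&\forall x\forall y\forall z\,(x=y\lor y=z\lor x=z\lor\fn{Knows}(x,y)\lor\fn{Knows}(y,z)\lor\fn{Knows}(x,z)).
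\end{align*}
Let us split all $\fn{Knows}$ atoms over six individuals in one \emph{batch}.
There are two kinds of cases:
\begin{itemize}
\item if the case violates a clause of the KB, unit propagation produces the empty clause;
\item otherwise it describes a graph on six vertices without three independent ones, which must contain a triangle.
\end{itemize}
So one batch proves the above inference.
In general, however, the size of a successful batch is governed by Ramsey numbers, and when all batches tried so far have failed, it is not evident when to give up.

We make two contributions:
\begin{itemize}
\item Firstly, we strengthen Schwering's theorem.
Under the same hypotheses, reasoning remains decidable when any level of the knowledge operator may split a finite batch of unbounded size (Theorem~\ref{thm:decidable}).
A single batch can be worth a non-elementary number of ordinary levels (Theorem~\ref{thm:tower}).
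\item Secondly, we remove the bound on the level as well.
Whether a query is believed at \emph{some} level is decidable if the functions that are equated with variables form no cycle through the sorts, and no such cycle can be admitted (Theorems \ref{thm:collapse} and \ref{thm:dichotomy}).
With predicates only and objective first-order queries, the problem is coNEXPTIME-complete (Theorem~\ref{thm:complexity}), whereas classical entailment of these queries is undecidable.
\end{itemize}

Several tools are borrowed.
The passage to solutions that depend only on an ordering of the individuals goes back to \citet{R30}.
We use it in the form that \citet{KKOT15} derived from a theorem of \citet{P98} to solve infinite constraint satisfaction problems; see also \citep{HK26}.
Our acyclicity condition is a variant of the stratified vocabularies of \citet{ARS10}, and counting rounds resembles the bounded-depth instantiation of \citet{FPISS17}.
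What has to be added here is a treatment of universal quantifiers in queries, where one finite set of splits must serve infinitely many instances, and of successive splits whose outcomes introduce new individuals.

Section~\ref{sec:classical} recalls the classical logic, and Section~\ref{sec:limited} adds batches to the limited one.
Section~\ref{sec:reasoning} states the results and outlines the decision procedure.
Full proofs are in the appendix.

\section{The Classical Logic}\label{sec:classical}

We follow \citet{S17}, of whose omniscient logic only the objective part is needed.

\subsection{The Language}

Every \emph{sort} has variables, function symbols, and a countably infinite set of \emph{(standard) names}.
A \emph{term} is a variable, a name, or $f(t_1,\ldots,t_j)$ for variables or names $t_i$.
The last is \emph{primitive} if all $t_i$ are names.
We regard a symbol that is used with different tuples of argument sorts as several symbols, so each symbol has fixed argument sorts.
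\emph{Literals} are $t=t'$ and its negation $t\neq t'$, where $t'$ is a variable or a name.
\emph{Objective} formulas are built from literals with $\neg,\lor,\exists$; the symbols $\land,\supset,\forall$ are abbreviations.
A formula is \emph{existential} if no $\exists$ lies under an odd number of negations.
A predicate $P(\vec t\,)$ abbreviates $p(\vec t\,)=\top$ for a name $\top$, and $\bot$ abbreviates $n\neq n$ for a name $n$.

A \emph{clause} is a finite set of literals, read as a disjunction.
A sentence $\phi$ is \emph{proper\plus} if it is a conjunction of universally closed clauses, and $\gnd(\phi)$ is the set of their instances by names.

\subsection{The Semantics}

Let $\Names$ and $\Terms$ be the sets of names and of primitive terms.
We write $\Names_t$ for the names of the sort of $t$, and $\Names(\cdot)$ for the names occurring in an expression or a set of expressions.
A \emph{fact} is a literal $t=n$ with $t\in\Terms$ and $n\in\Names_t$.
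An \emph{assignment} of $T\subseteq\Terms$ consists of exactly one fact for each $t\in T$, and a \emph{world} is an assignment of $\Terms$.
Truth $w\models\psi$ is classical, with distinct names unequal and quantifiers ranging over the names of their sort.
We write $\phi\models\psi$ if every world that satisfies $\phi$ satisfies $\psi$.

\section{A Logic of Limited Belief with Batch Splits}\label{sec:limited}

\subsection{The Language}

A \emph{schedule} is a finite word $\pi$ over the letters $\one$ (``split one term'') and $\bb$ (``split a batch'').
We add to the language the operators $\K\pi$ (belief under schedule $\pi$), $\M k$ for $k\geq0$ (possibility at level $k$), and $\G$ (which confines the KB to its relevant part).
We write $\K k$ for $\K{\one^k}$, so $\K0$ has the empty schedule $\varepsilon$.
A sentence is \emph{subjective} if function symbols occur in it only within belief operators.
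The subjective sentences without $\bb$ are the queries of Schwering's decidability theorem.

\subsection{The Semantics}

A literal is \emph{valid} if it is $t=t$, or an inequality between distinct names or between terms of distinct sorts.
Let $n,n'$ be distinct names.
Every literal \emph{subsumes} itself, and $t=n$ subsumes $t\neq n'$.
The \emph{complementary} pairs are $\{t=n,\,t\neq n\}$ and $\{t=n,\,t=n'\}$.
A ground clause is valid if it includes a valid literal, a pair $t=n,\,t\neq n$, or a pair $t\neq n,\,t\neq n'$.
A clause $c$ subsumes $c'$ if each literal of $c$ subsumes one of $c'$.
\emph{Unit propagation} of $c$ with $\ell$ deletes from $c$ the literals complementary to $\ell$.

A \emph{setup} $s$ is a set of ground clauses; literals count as unit clauses.
$\UP(s)$ is the closure of $s$ and the valid ground literals under unit propagation.
$\UP^+(s)$ consists of the clauses that are valid or subsumed by a member of $\UP(s)$.
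$\UP^-(s)$ consists of the members of $\UP(s)$ that are neither valid nor subsumed by another clause of $\UP^+(s)$.\footnote{This is Schwering's definition. As distinct clauses like $\{t\neq n\}$ and $\{t\neq n,t=n'\}$ can subsume each other, one may prefer to discard a non-valid clause only if a member of $\UP(s)$ subsumes it strictly. Our proofs work for either reading.}
The setup is \emph{obviously inconsistent} if the empty clause is in $\UP(s)$.
It is \emph{potentially inconsistent} if it is obviously inconsistent, or if the literals occurring in $\UP^-(s)$ include a complementary pair, some $t=n$ with $n\notin\Names_t$, or all $t\neq n$ with $n\in\Names_t$ for some $t\in\Terms$.

A \emph{renaming} is a sort-preserving permutation of $\Names$.
The set $v\uplus_s\ell$ is $v$ together with all images $\ell'$ of $\ell$ under renamings such that $\neg\ell'\notin\UP^+(s\cup v)$.
Finally, $s|_\alpha$ is the least set containing every clause of $\UP^-(s)$ that is empty, mentions an instance of a function term of $\alpha$, or shares a primitive term with a clause of $s|_\alpha$.

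Truth is relative to setups $s_0,s$ and a set of facts $v$.
Here $s_0$ is the KB, $v$ collects the splits, and $s$ interprets clauses:
\begin{enumerate}[itemsep=1pt]
\item\label{r:first} $s_0,s,v\modelss c$ iff $c\in\UP^+(s)$, for a clause $c$;
\item $s_0,s,v\modelss\alpha\lor\beta$ iff $s_0,s,v\modelss\alpha$ or $s_0,s,v\modelss\beta$, if $\alpha\lor\beta$ is not a clause;
\item $s_0,s,v\modelss\neg(\alpha\lor\beta)$ iff $s_0,s,v\modelss\neg\alpha$ and $s_0,s,v\modelss\neg\beta$;
\item $s_0,s,v\modelss\neg\neg\alpha$ iff $s_0,s,v\modelss\alpha$;
\item\label{r:ex} $s_0,s,v\modelss\exists x\,\alpha$ iff $s_0,s,v\modelss\alpha^x_n$ for some $n\in\Names_x$;
\item\label{r:all} $s_0,s,v\modelss\neg\exists x\,\alpha$ iff $s_0,s,v\modelss\neg\alpha^x_n$ for all $n\in\Names_x$;
\item $s_0,s,v\modelss\K\varepsilon\alpha$ iff $s_0\cup v$ is obviously inconsistent or $s_0,s_0\cup v,\emptyset\modelss\alpha$;
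\item\label{r:one} $s_0,s,v\modelss\K{\one\pi}\alpha$ iff for some $t\in\Terms$ and all $n\in\Names_t$, $\;s_0,s,v\cup\{t=n\}\modelss\K\pi\alpha$;
\item\label{r:batch} $s_0,s,v\modelss\K{\bb\pi}\alpha$ iff for some finite $T\subseteq\Terms$ and all assignments $u$ of $T$, $\;s_0,s,v\cup u\modelss\K\pi\alpha$;
\item $s_0,s,v\modelss\M0\alpha$ iff $s_0\cup v$ is not potentially inconsistent and $s_0,s_0\cup v,\emptyset\modelss\alpha$;
\item\label{r:m} $s_0,s,v\modelss\M{k+1}\alpha$ iff for some fact $\ell$, $\;s_0,s,v\cup\{\ell\}\modelss\M k\alpha$ or $s_0,s,v\uplus_{s_0}\ell\modelss\M k\alpha$;
\item $\neg\K\pi\alpha$ and $\neg\M k\alpha$ are true iff $\K\pi\alpha$ and $\M k\alpha$, respectively, are not;
\item $s_0,s,v\modelss\G\alpha$ iff $s_0|_\alpha,s,v\modelss\alpha$, and $s_0,s,v\modelss\neg\G\alpha$ iff $s_0|_\alpha,s,v\modelss\neg\alpha$.
\end{enumerate}
Only Rule~\ref{r:batch} is new.
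Note that nothing bounds the size of $T$, and that $T$ may depend on the outcome of earlier rounds.

The reasoning task is whether only-knowing a proper\plus\ KB $\phi$ entails a subjective $\sigma$, written $\OO\phi\modelss\sigma$.
Schwering reduces it to the model checking problem $\gnd(\phi),\emptyset,\emptyset\modelss\sigma$, which is the problem his procedure solves.
We take the latter as the definition of $\OO\phi\modelss\sigma$.

Batches are sound, and ordinary splits are eventually complete for existential queries.
The second part is a Herbrand-style observation in the spirit of \citep{LL14,LL19}, which we need for the lower bounds.

\begin{prop}\label{prop:sound}
Let $\phi$ be proper\plus\ and $\psi$ be objective.
If $\OO\phi\modelss\K\pi\psi$, then $\phi\models\psi$.
If $\psi$ is existential and $\phi\models\psi$, then $\OO\phi\modelss\K k\psi$ for some $k$.
\end{prop}

Completeness fails for other queries.
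For example, $\forall x\,(Q(x)\lor P(x))\land\forall x\,(\neg Q(x)\lor P(x))$ entails $\forall x\,P(x)$, but no schedule proves this, because every name needs a split of its own.

\section{Reasoning with Batch Splits}\label{sec:reasoning}

\subsection{Decidability}

Our main result is the following.

\begin{thm}\label{thm:decidable}
Let $\phi$ be proper\plus\ and $\sigma$ be subjective, with arbitrary schedules.
Then $\OO\phi\modelss\sigma$ is decidable.
\end{thm}

The procedure does not search for a batch.
It splits infinitely many terms at once and asks whether, in each resulting case, \emph{some finite part} of the case suffices for the rest of the schedule.
By compactness, this is equivalent to the existence of a finite batch.
The cases that fail form a compact set, so by Pestov's theorem, if any case fails then a highly symmetric one does.
There are only finitely many symmetric cases, and each has a finite description.

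It remains to test whether a finite part of an infinite case suffices.
Simply evaluating the query would be wrong: a world satisfies $\forall x\exists y\,f(x)=y$, but no finite part of it does.
The remedy is to keep an infinite reserve of names about which the case says nothing.
A universal quantifier must then also succeed on a reserve name, and the finitely many facts used for that name work for all but finitely many others.

The batches whose existence the procedure establishes can be enormous.
Let $\tow(0)=1$ and $\tow(j+1)=2^{\tow(j)}$.

\begin{thm}\label{thm:tower}
For every $j\geq1$ there is a proper\plus\ $\phi_j$ with $O(j)$ symbol occurrences such that $\OO\phi_j\modelss\K\bb\bot$, but $\OO\phi_j\modelss\K k\bot$ fails for all $k\leq\tow(j)/(j+1)$.
\end{thm}

The possibility operator cannot be liberalised in the same way.
Let $s_0,s,v\modelss\M{\bb,k}\alpha$ mean that $s_0,s,v\cup u\modelss\M k\alpha$ for some finite set of facts $u$.

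\begin{prop}\label{prop:m}
For objective $\psi$, it is undecidable whether $\OO(n=n)\modelss\M{\bb,3}\psi$.
\end{prop}

\subsection{Eventual Belief}

We say $\alpha$ is \emph{eventually believed} given $\phi$ if $\OO\phi\modelss\K k\alpha$ for some $k$.
This notion does not mention batches.
It is what an agent that raises its level by iterative deepening needs to know in order to stop.

A function symbol is \emph{open} if $\phi$ or $\alpha$ has a literal with that symbol on the left and a variable on the right.
So predicates are not open, and neither are functions that are compared with names only.
A \emph{chain} is a sequence $f_1,\ldots,f_h$ of symbols, possibly with repetitions, in which the sort of each $f_i$ is an argument sort of $f_{i+1}$.
The \emph{height} of a finite set of symbols is the supremum of the lengths of its chains; it is finite iff there is no cycle.
The height of $(\phi,\alpha)$ is that of its open symbols, and $0$ if there are none.

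\begin{thm}\label{thm:collapse}
Let $\phi$ be proper\plus, $\alpha$ be any sentence, and $(\phi,\alpha)$ have finite height $h$.
Then $\alpha$ is eventually believed iff $\OO\phi\modelss\K{\bb^{h+1}}\alpha$.
\end{thm}

At finite height we can thus decide whether a sufficient level exists and, if so, find the least one by trying $k=0,1,\ldots$
No weaker condition on the set of open symbols will do:

\begin{thm}\label{thm:dichotomy}
Let $F$ be a finite set of function symbols.
Eventual belief, for proper\plus\ KBs and queries whose open symbols all lie in $F$, is decidable iff $F$ has finite height.
\end{thm}

\subsection{Complexity}

The \emph{width} of $(\phi,\psi)$ is the least $d\geq1$ that bounds the arities, the number of variables in each clause of $\phi$, and the number of free variables in each subformula of $\psi$.

\begin{thm}\label{thm:complexity}
For proper\plus\ $\phi$ and objective $\psi$, consider deciding (a) $\OO\phi\modelss\K{\bb^r}\psi$, with $r\geq1$ given in unary, and (b) eventual belief of $\psi$ when the height $h$ is finite.
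Both problems are
\begin{enumerate}[label=(\roman*),nosep]
\item coN2EXPTIME-complete in general;
\item coNEXPTIME-complete under any fixed bound on $r$ or $h$, respectively;
\item coNP-complete if in addition the width is bounded by a constant.
\end{enumerate}
\end{thm}

Batches therefore give up the propositional tractability of fixed ordinary levels.
On the other hand, belief at a level $k$ that is part of the input is PSPACE-complete even without quantifiers \citep{CSS18}.
At bounded height and width, asking whether any level suffices stays in coNP with arbitrary quantifier alternation.

\section{Conclusion}

We showed that reasoning about limited belief in proper\plus\ KBs stays decidable when the knowledge operator is limited only in its number of rounds of splitting.
For inputs of finite height, a known number of rounds exhausts what case splits can achieve, so that eventual belief is decidable as well.

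Our complexity bounds cover objective queries and schedules that consist of batches only.
Mixed schedules and nested beliefs remain to be classified.
We have not implemented the procedure, and it would be interesting to see whether symmetric cases make a useful stopping test for iterative deepening in practice.

\appendix
\section*{Appendix: Proofs}

Appendix~\ref{app:basics} collects basic lemmas, and Appendix~\ref{app:sound} proves Proposition~\ref{prop:sound}.
The main theorem is shown in Appendix~\ref{app:dec}, without appeal to the earlier decidability result.
Appendices \ref{app:eventual} and \ref{app:complexity} treat eventual belief and complexity, and Appendix~\ref{app:power} proves Theorem~\ref{thm:tower} and Proposition~\ref{prop:m}.

\section{Basics}\label{app:basics}

A set of names \emph{supports} an object if every renaming that fixes these names preserves the object.
Thus $\Names(\phi)$ supports $\gnd(\phi)$.
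A set of facts is \emph{functional} if it gives no term two values.

\begin{lem}\label{lem:basic}
\begin{enumerate}[label=(\roman*),nosep]
\item Truth is preserved when a renaming is applied to $s_0,s,v,\alpha$ simultaneously.
\item Truth is monotone in $s$. For $\K\pi\alpha$, $\M k\alpha$, and their negations it is independent of $s$.
\item Truth of $\K\pi\alpha$ is monotone in $v$, and $\K\pi\alpha$ is true if $v$ is not functional.
\end{enumerate}
\end{lem}
\begin{proof}
All definitions commute with renamings, which gives (i).
The rules for $\K\pi$ and $\M k$ never inspect $s$, and the others use it only positively through the monotone operator $\UP^+$, which gives (ii).
For the empty schedule, (iii) follows from (ii) and because two values for one term propagate to the empty clause.
The general case follows by induction on $\pi$.
\end{proof}

\begin{lem}\label{lem:world}
Let $w$ be a world and $s$ be a setup.
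\begin{enumerate}[label=(\roman*),nosep]
\item If $w$ satisfies $s$, then $s$ is not obviously inconsistent, and $s_0,s,v\modelss\psi$ implies $w\models\psi$ for objective $\psi$.
\item Let $s$ contain the facts of $w$ for all primitive terms of a ground clause $c$.
If $w\models c$, then $c\in\UP^+(s)$.
If $w\not\models c$ and $c\in s$, then $s$ is obviously inconsistent.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Valid clauses are true in $w$, and unit propagation and subsumption preserve truth.
So $w$ satisfies $\UP^+(s)$, and the claim follows by induction along Rules \ref{r:first}--\ref{r:all}.
(ii) A true literal of $c$ is valid or subsumed by one of the given facts.
A false one is complementary to one of these facts or to a valid literal.
\end{proof}

Let $\Sigma$ consist of the function symbols of $\phi$ and $\sigma$ and one spare constant $e$.

\begin{lem}\label{lem:vocab}
The truth of $\OO\phi\modelss\sigma$ is unchanged if Rules \ref{r:one}, \ref{r:batch}, and \ref{r:m} are confined to terms over $\Sigma$.
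\end{lem}
\begin{proof}
Call a primitive term \emph{idle} if its symbol occurs in neither $\phi$ nor $\sigma$.
If $s$ mentions no idle term and $u$ is a functional set of facts about idle terms, then $\UP(s\cup u)=\UP(s)\cup u$.
So $u$ affects neither inconsistency test, nor which clauses without idle terms are in $\UP^+$.

We treat the operators from the inside out; only the passage from unconfined to confined choices needs an argument.
Given successful choices for $\K\pi$, follow only the cases in which idle terms take their values from one fixed world.
These facts contribute nothing, so idle terms can be dropped from batches.
A single split on an idle term can be replaced with a split on $e$ whose outcome is ignored, by Lemma~\ref{lem:basic}(iii).
In a successful sequence of steps for $\M k$, the final set of facts is functional, and a step on an idle term adds only facts about idle terms.
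Replace all such steps with the addition of one and the same fact about $e$.
\end{proof}

From now on all terms are over $\Sigma$, and we keep only the finitely many sorts that occur in $\Sigma,\phi,\sigma$.

\begin{defi}\label{def:w}
Fix a setup $s_0$, a sentence $\alpha$, and a finite $C\supseteq\Names(\alpha)$ that supports $s_0$.
Let $W_\pi$ be the family of finite sets of facts $v$ with $s_0,\emptyset,v\modelss\K\pi\alpha$, and let $W_\infty=\bigcup_kW_{\one^k}$.
\end{defi}

By Lemma~\ref{lem:basic}, these families are supported by $C$, closed under finite supersets, and contain every finite non-functional set.
Moreover $W_\pi\subseteq W_{\one\pi}\subseteq W_{\bb\pi}$.
We use these properties without further mention.

\section{Soundness and Eventual Completeness}\label{app:sound}

\begin{lem}\label{lem:limit}
(i) $W_\pi\subseteq W_\infty$ for every $\pi$.
(ii) $\emptyset\in W_\infty$ iff every world has a finite subset in $W_\varepsilon$.
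\end{lem}
\begin{proof}
We first show $(*)$: if $T$ is finite and $v\cup u\in W_\infty$ for all assignments $u$ of $T$, then $v\in W_\infty$.
Up to renamings that fix $C\cup\Names(v)\cup\Names(T)$ there are only finitely many $u$.
So one $k$ satisfies $v\cup u\in W_{\one^k}$ for all of them, and splitting the terms of $T$ in turn gives $v\in W_{\one^{|T|+k}}$.

Part (i) follows from $(*)$ by induction on $\pi$.
For (ii), if $\emptyset\in W_{\one^k}$, follow at each split the case that holds in the given world.
Conversely, let $\emptyset\notin W_\infty$ and enumerate $\Terms$.
By $(*)$ we can give the terms values one after the other while staying outside $W_\infty$.
The resulting world has no finite subset in $W_\varepsilon$.
\end{proof}

\begin{again}{Proposition~\ref{prop:sound}}
For proper\plus\ $\phi$ and objective $\psi$, $\OO\phi\modelss\K\pi\psi$ implies $\phi\models\psi$.
If $\psi$ is existential and $\phi\models\psi$, then $\psi$ is eventually believed.
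\end{again}
\begin{proof}
Take $s_0=\gnd(\phi)$ and $\alpha=\psi$.
If $\emptyset\in W_\pi$ and $w\models\phi$, then some $v\subseteq w$ is in $W_\varepsilon$ by Lemma~\ref{lem:limit}, and $w\models\psi$ by Lemma~\ref{lem:world}(i).

Now let $\psi$ be existential, $\phi\models\psi$, and $w$ be any world.
If $w$ falsifies a clause of $s_0$, then $s_0\cup v$ is obviously inconsistent for a finite $v\subseteq w$ by Lemma~\ref{lem:world}(ii).
Otherwise $w\models\psi$.
Choosing witnesses and disjuncts according to $w$, Rules \ref{r:first}--\ref{r:ex} reduce $\psi$ to finitely many true ground clauses.
By Lemma~\ref{lem:world}(ii) these are in $\UP^+(s_0\cup v)$ for a finite $v\subseteq w$.
Hence Lemma~\ref{lem:limit}(ii) applies.
\end{proof}

\section{Decidability}\label{app:dec}

We first extend the families $W_\pi$ to infinite sets of facts.
Then we show how to process one letter of a schedule at a time, and finally we assemble the procedure.

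\subsection{Positions}

Fix $s_0,\alpha,C$ as in Definition~\ref{def:w}.
For a sorted set $B$, let $\Terms[B]$ be the set of primitive terms formed with the elements of $B$ as names.
Let $R$ consist of one copy of $\QQ$ for each sort, and let $B^+$ be the disjoint union of $B$ and a new copy of $R$, the \emph{reserve}.

\begin{defi}
A \emph{position} $(B,D)$ consists of a sorted set $B\supseteq C$ that is countably infinite in every sort and a set $D$ of facts over $B$.
A finite set of facts over $B$ counts as a member of $W_\pi$ if its image under a sort-preserving injection $B\to\Names$ that fixes $C$ does.
The position \emph{reaches} $W_\pi$ if some finite subset of $D$ is in $W_\pi$.
\end{defi}

The injection does not matter, since on a finite set any two of them differ by a renaming that fixes $C$.
Likewise we may identify $B$ or $B^+$ with $\Names$ by any sort-preserving bijection that fixes $C$, and the resulting copy of $s_0$ does not depend on the bijection.
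Note that $(C^+,\emptyset)$ reaches $W_\pi$ iff $s_0,\emptyset,\emptyset\modelss\K\pi\alpha$.

To describe positions finitely we use the standard representation of sets over ordered atoms \citep{KKOT15}.
For finite $S\subseteq\QQ$, let $\Gamma_S$ be the group of order automorphisms of $\QQ$ that fix $S$ pointwise.
Its orbits on $\QQ^j$ are the finitely many order types over $S$.

\begin{defi}
A set is \emph{presented} over $S$ if it is given as a $\Gamma_S$-invariant subset of a finite disjoint union of powers $\QQ^j$, $j\geq0$, modulo an invariant equivalence relation.
A position is presented over $S$ if $B$ is, the sorts and $D$ are invariant, and $\Gamma_S$ fixes every element of $C$.
\end{defi}

An invariant relation on a presented set is specified by a finite list of order types.
Hence there are finitely many invariant relations of each arity, and we can list them, compare them, and compute their Boolean combinations and projections.
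We can also form finite products, disjoint unions, and invariant quotients, and list representatives of the orbits.
An element becomes a fixed point once the rationals in one of its representatives are added to $S$.

We need the following theorem of \citet{P98}: \emph{every continuous action of $\Gamma_\emptyset$ on a non-empty compact Hausdorff space has a fixed point.}
The topology on $\Gamma_\emptyset$ is that of pointwise convergence, with $\QQ$ discrete.
The same holds for $\Gamma_S\cong\Gamma_\emptyset^{|S|+1}$, because the fixed points of one factor form a non-empty compact set on which the remaining factors act.

\subsection{The Empty Schedule}

\begin{lem}\label{lem:zero}
Identify $B^+$ with $\Names$.
Then $(B,D)$ reaches $W_\varepsilon$ iff $s_0\cup D$ is obviously inconsistent or $s_0,s_0\cup D,\emptyset\modelss\alpha$.
\end{lem}
\begin{proof}
The only-if direction is monotonicity.
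For the converse, a derivation of the empty clause uses only finitely many facts of $D$.
It remains to show, for every finitely supported $s_1$ and every sentence $\beta$, that
\[
s_1,s_0\cup D,\emptyset\modelss\beta\quad\text{implies}\quad s_1,s_0\cup v,\emptyset\modelss\beta\text{ for some finite }v\subseteq D.
\]
We use induction on the length of $\beta$.
\begin{itemize}
\item A clause in $\UP^+(s_0\cup D)$ is valid or subsumed by a clause with a finite derivation.
\item For a non-clausal disjunction, a double negation, or $\exists x\,\gamma$, apply the hypothesis to the formula that makes $\beta$ true.
For a negated disjunction, take the union of the two finite sets.
\item For belief operators and their negations, $v=\emptyset$ works by Lemma~\ref{lem:basic}(ii).
\item For $\G\gamma$ and $\neg\G\gamma$, apply the hypothesis with $s_1|_\gamma$, which is finitely supported.
\item Let $\beta$ be $\neg\exists x\,\gamma$, and let $C'\supseteq C\cup\Names(\gamma)$ be a finite support of $s_1$.
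Pick a reserve name $g\notin C'$ of the sort of $x$.
By induction some finite $v_0\subseteq D$ works for $\neg\gamma^x_g$.
As $g$ is in the reserve, it does not occur in $v_0$.
For $n\in\Names_x\setminus(C'\cup\Names(v_0))$, swapping $g$ and $n$ therefore preserves $s_1,s_0,v_0,\gamma$, so $v_0$ also works for $\neg\gamma^x_n$.
For each of the finitely many other $n\in\Names_x$, the hypothesis provides a finite subset of $D$.
The union of these subsets and $v_0$ works for all $n$.\qedhere
\end{itemize}
\end{proof}

\subsection{Single Splits}

\begin{lem}\label{lem:one}
$(B,D)$ reaches $W_{\one\pi}$ iff for some $t\in\Terms[B^+]$ and all $n\in B^+$ of the sort of $t$, $(B^+,D\cup\{t=n\})$ reaches $W_\pi$.
\end{lem}
\begin{proof}
Identify $B^+$ with $\Names$.
The only-if direction is immediate from Rule~\ref{r:one}.
Conversely, for each $n\in\Names_t$ there is a finite $v_n\subseteq D$ with $v_n\cup\{t=n\}\in W_\pi$.
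Pick a reserve name $g\in\Names_t$ that does not occur in $t$, and let $E=C\cup\Names(t)\cup\Names(v_g)$.
Then $g\notin E$.
For $n\in\Names_t\setminus E$, swapping $g$ and $n$ shows $v_g\cup\{t=n\}\in W_\pi$.
So the finite set $v_g\cup\bigcup_{n\in E\cap\Names_t}v_n$ is in $W_{\one\pi}$.
\end{proof}

\subsection{Batch Splits}

A term has infinitely many possible values, so the assignments of $\Terms[B]$ do not form a compact space.
We therefore record only which values coincide.

\begin{defi}
Let $X$ be the disjoint union of $B$ and $\Terms[B]$.
A \emph{pattern} is an equivalence relation $\sim$ on $X$ that relates only elements of the same sort and no two distinct elements of $B$.
It determines a position $(B_\sim,D_\sim)$, where $B_\sim=X/{\sim}$ is regarded as a superset of $B$ and $D_\sim=\{t=[t]_\sim\mid t\in\Terms[B]\}$.
The pattern \emph{extends} $D$ if $D\subseteq D_\sim$.
\end{defi}

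\begin{lem}\label{lem:batch}
Let $(B,D)$ be presented over $S$.
Then $(B,D)$ reaches $W_{\bb\pi}$ iff $(B_\sim,D_\sim)$ reaches $W_\pi$ for every $\Gamma_S$-invariant pattern $\sim$ that extends $D$.
\end{lem}
\begin{proof}
Write $D\res T$ for the facts of $D$ about terms in $T$.

For the only-if direction, let $\sim$ extend $D$ and identify $B_\sim$ with $\Names$.
Let $v\subseteq D$ be in $W_{\bb\pi}$, with batch $T$.
Since $B$ is infinite in every sort, some renaming fixes $C\cup\Names(v)$ and moves $T$ into $\Terms[B]$.
So we may assume $T\subseteq\Terms[B]$.
Then $v\cup(D_\sim\res T)$ is a finite subset of $D_\sim$ that lies in $W_\pi$.

Conversely, suppose $(B,D)$ does not reach $W_{\bb\pi}$.
In particular $D$ is functional.
The patterns form a closed, hence compact, subset of $\{0,1\}^{X\times X}$.
For finite $T\subseteq\Terms[B]$ let
\[
Z_T=\{{\sim}\mid D\res T\subseteq D_\sim\text{ and }D_\sim\res T\notin W_\pi\}.
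\]
These sets have three properties.
\begin{itemize}
\item $Z_T$ is closed.
Let $Y$ be the finite set $T\cup C\cup\Names(T)\cup\Names(D\res T)$.
If two patterns agree on $Y$, the induced bijection between their classes that meet $Y$ fixes $Y\cap B$ and carries one set $D_\sim\res T$ to the other.
So membership in $Z_T$ depends only on the restriction to $Y$.
\item $Z_T$ is non-empty.
Identify $B$ with $\Names$.
As $D\res T\notin W_{\bb\pi}$, some assignment $u$ of $T$ has $(D\res T)\cup u\notin W_\pi$.
This union must be functional, so it equals $u$.
Extend $u$ to $\Terms[B]$, and relate two elements of $X$ if they have the same value, a name being its own value.
This pattern lies in $Z_T$.
\item $Z_{T\cup T'}\subseteq Z_T\cap Z_{T'}$, because $W_\pi$ is closed under finite supersets.
\end{itemize}
Hence $Z=\bigcap_TZ_T$ is non-empty and compact.
It consists precisely of the patterns that extend $D$ and whose position does not reach $W_\pi$.

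The group $\Gamma_S$ acts on $X$ and thereby on patterns.
The action is continuous, as the image of an element of $X$ depends only on the images of finitely many rationals.
Each $\gamma\in\Gamma_S$ preserves $D$ and induces an isomorphism between the positions of $\sim$ and $\gamma({\sim})$ that fixes $C$.
So $Z$ is invariant, and by Pestov's theorem it contains an invariant pattern.
\end{proof}

\subsection{Decision Procedure}

Call a setup \emph{regular} if it has a finite support and its clauses have bounded length.
A clause of bounded length is coded by one of finitely many shapes and a tuple of names.
So a regular setup is specified by a support and, for each shape, a list of equality types over that support.
In particular $\gnd(\phi)$ is regular.

\begin{lem}\label{lem:effective}
\begin{enumerate}[label=(\roman*),nosep]
\item For regular $s,v$, the setups $\UP(s)$, $\UP^-(s)$, $s|_\beta$, and $v\uplus_s\ell$ are regular and computable, and potential inconsistency of $s$ is decidable.
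\item If the names form a presented set and $s$ is an invariant setup with clauses of bounded length, then obvious inconsistency of $s$ and membership in $\UP^+(s)$ are decidable.
\end{enumerate}
\end{lem}
\begin{proof}
In both settings we can evaluate first-order definitions on lists of types.
We can also compute least fixed points of monotone first-order definitions, because there are only finitely many invariant relations of a given arity.

Validity, subsumption, and unit propagation are first-order conditions on codes of bounded length, and propagation never lengthens a clause.
So $\UP(s)$ is such a fixed point.
For each length, membership in $\UP^+(s)$ is first-order in $\UP(s)$.
This gives (ii) and the computation of $v\uplus_s\ell$.

For $\UP^-(s)$, suppose $c'\in\UP^+(s)$ subsumes $c\in\UP(s)$ and $c'\neq c$.
Then either $c'\subsetneq c$, or $c\cup\{\ell\}$ for some $\ell\in c'\setminus c$ is another such clause.
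So only clauses of length at most $|c|+1$ matter, and $\UP^-(s)$ is first-order in $\UP(s)$.
Potential inconsistency is first-order in $\UP(s)$ and $\UP^-(s)$, and $s|_\beta$ is a least fixed point over $\UP^-(s)$.
\end{proof}

\begin{again}{Theorem~\ref{thm:decidable} (Decidability)}
Let $\phi$ be proper\plus\ and $\sigma$ be subjective, with arbitrary schedules.
Then $\OO\phi\modelss\sigma$ is decidable.
\end{again}
\begin{proof}
We decide $s_0,s,\emptyset\modelss\beta$ under the following assumptions: $s_0$ is regular; the names form a presented sorted set over some $S$; $s$ is invariant with clauses of bounded length; and $\Gamma_S$ fixes pointwise a given finite support $C\supseteq\Names(\beta)$ of $s_0$.
The theorem is the case $s_0=\gnd(\phi)$, $s=\emptyset$, $\beta=\sigma$, with names $C^+$.
The procedure is recursive in the length of $\beta$.
\begin{itemize}
\item Clauses are decided by Lemma~\ref{lem:effective}(ii), and Boolean cases by their rules.
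\item For a quantifier, $\Gamma_S$ acts by renamings that preserve $s_0,s,\beta$.
So it suffices to try one name from each orbit, enlarging $S$ to fix it and adding it to $C$.
\item For $\G\alpha$ and $\neg\G\alpha$, compute $s_0|_\alpha$, which is supported by $C$, and recurse.
\item For $\M k\alpha$, apply Rule~\ref{r:m} $k$ times.
The set $v$ stays regular, and at each step there are finitely many facts up to renamings that fix a common support of $s_0,v,\alpha$.
At level $0$, test potential inconsistency and recurse on $s_0,s_0\cup v,\emptyset\modelss\alpha$, with the names presented as $(C')^+$ for a common support $C'$.
\item For $\K\pi\alpha$, we must decide whether $(C^+,\emptyset)$ reaches $W_\pi$.
We decide this for every presented position $(B,D)$ by an inner recursion on the schedule.
\begin{itemize}
\item For $\varepsilon$, use Lemma~\ref{lem:zero}.
Over $B^+$ the setup $s_0\cup D$ is invariant and computable, so Lemma~\ref{lem:effective}(ii) and the outer recursion for $\alpha$ apply.
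\item For a first letter $\one$, use Lemma~\ref{lem:one}.
The group acts by isomorphisms of positions that fix $C$.
So it suffices to try one $t$ from each orbit and, after enlarging $S$ to fix $t$, one $n$ from each orbit.
Once $n$ is fixed as well, $(B^+,D\cup\{t=n\})$ is presented.
\item For a first letter $\bb$, use Lemma~\ref{lem:batch}.
List the invariant binary relations on $X$ and keep the patterns that extend $D$, which is a first-order condition.
Each of them yields a presented position.
\end{itemize}
\end{itemize}
Negated belief operators are decided by complementing the answer.
All branching is finite, so the procedure terminates.
\end{proof}

\section{Eventual Belief}\label{app:eventual}

Here $s_0=\gnd(\phi)$ and $C=\Names(\phi)\cup\Names(\alpha)$.

\begin{lem}\label{lem:closed}
Let $v,v'$ be assignments of the same finite set of terms.
Suppose that whenever they differ on a term, its symbol is not open and both values lie outside $C$.
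Then $v\in W_\varepsilon$ iff $v'\in W_\varepsilon$.
\end{lem}
\begin{proof}
Let $t=n$ in $v$ and $t=n'$ in $v'$ be differing facts.
Consider a literal about $t$ that is valid, occurs in $s_0$, or is an instance of a literal of $\alpha$.
Its right-hand side is in $C$ or of the wrong sort, and so differs from $n$ and $n'$.
Hence the two facts subsume the same such literals and are complementary to the same such literals.
Exchanging all differing facts thus translates unit propagations from $s_0\cup v$ into unit propagations from $s_0\cup v'$ and back.
So the two setups agree on obvious inconsistency, and on which instances of clauses of $\alpha$ are in $\UP^+$.
Membership in $W_\varepsilon$ depends on $v$ in no other way.
\end{proof}

\begin{again}{Theorem~\ref{thm:collapse}}
Let $\phi$ be proper\plus\ and $(\phi,\alpha)$ have finite height $h$.
Then $\alpha$ is eventually believed iff $\OO\phi\modelss\K{\bb^{h+1}}\alpha$.
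\end{again}
\begin{proof}
The if direction is Lemma~\ref{lem:limit}(i).
Conversely, suppose $(B_0,D_0)=(C^+,\emptyset)$ does not reach $W_{\bb^{h+1}}$.
Applying Lemma~\ref{lem:batch} $h+1$ times gives increasing positions $(B_i,D_i)$ such that $D_{i+1}$ is an assignment of $\Terms[B_i]$ with values in $B_{i+1}$, and $(B_{h+1},D_{h+1})$ does not reach $W_\varepsilon$.

Consider the well-sorted nested expressions built from elements of $B_0$ with open symbols.
The symbols along any branch, read from the leaf, form a chain, so these expressions have depth at most $h$.
Hence they have values under $D_{h+1}$, and the set $A$ of these values satisfies $B_0\subseteq A\subseteq B_h$.
Then $D_{h+1}\res\Terms[A]$ is an assignment of $\Terms[A]$, and by the definition of $A$ it gives every term with an open symbol a value in $A$.

Replace each value outside $A$ with an element of $B_0\setminus C$ of the same sort.
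The result is a world over the names $A$, and by Lemma~\ref{lem:closed} it has no finite subset in $W_\varepsilon$.
Identifying $A$ with $\Names$, Lemma~\ref{lem:limit}(ii) yields $\emptyset\notin W_\infty$.
\end{proof}

\begin{again}{Theorem~\ref{thm:dichotomy}}
For a finite set $F$ of function symbols, eventual belief in proper\plus\ KBs with all open symbols in $F$ is decidable iff $F$ has finite height.
\end{again}
\begin{proof}
The if direction follows from Theorems \ref{thm:decidable} and \ref{thm:collapse}.
Otherwise $F$ contains distinct $f_1,\ldots,f_p$ such that the sort of each is an argument sort of the next, cyclically.
Let $g_i(x)$ be $f_i$ with $x$ in that argument position and fixed names elsewhere.
Let $\theta$ be $g_1(x)=z_1\land g_2(z_1)=z_2\land\ldots\land g_p(z_{p-1})=x'$, so that $x$ and $x'$ have the same sort.

It is undecidable whether a finite set of tiles with horizontal and vertical compatibility relations tiles $\mathbb N^2$ \citep{B66}.
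Take a predicate $P_\tau$ for each tile $\tau$, and let $\phi$ consist of the clauses $\bigvee_\tau P_\tau(x,y)$ and
\begin{align*}
\theta&\supset\neg P_\tau(x,y)\lor\neg P_{\tau'}(x',y)&&\text{for horizontally incompatible }\tau,\tau',\\
\theta&\supset\neg P_\tau(y,x)\lor\neg P_{\tau'}(y,x')&&\text{for vertically incompatible }\tau,\tau'.
\end{align*}
Given a world that satisfies $\phi$, let $a_0,a_1,\ldots$ be the iterates of some name under $g_p\circ\cdots\circ g_1$.
Choosing for $(i,j)$ any $\tau$ with $P_\tau(a_i,a_j)$ gives a tiling.
Given a tiling, identify the names of each sort with $\mathbb N$, let $g_1$ be the successor and the other $g_i$ the identity, and read $P_\tau$ off the tiling.
This world satisfies $\phi$.
By Proposition~\ref{prop:sound}, $\bot$ is eventually believed iff there is no tiling.
\end{proof}

\section{Complexity}\label{app:complexity}

\begin{lem}\label{lem:upper}
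Let $\phi$ be proper\plus\ and $\psi$ be objective, with total length $m$ and width $d$, and let $r\geq1$ and $L=(d+1)^{r+1}$.
Failure of $\OO\phi\modelss\K{\bb^r}\psi$ can be verified in nondeterministic time $(m+L)^{O(L)}$.
\end{lem}
\begin{proof}
Let $H_0=C^+$, and let $H_{i+1}$ consist of $H_i$ and all well-sorted expressions $f(\vec a)$ with $\vec a$ from $H_i$.
By Lemma~\ref{lem:batch}, the query fails iff some sequence of $r$ invariant patterns, each extending the facts obtained so far, leads from $(C^+,\emptyset)$ to a position $(B,D)$ that does not reach $W_\varepsilon$.
Here $S=\emptyset$ throughout.

Such a sequence gives every expression in $H_r$ a value.
Having the same value is an invariant equivalence $\equiv$ on $H_r$ that respects sorts, separates the elements of $H_0$, and satisfies $f(\vec a)\equiv f(\vec a')$ whenever $\vec a\equiv\vec a'$ in $H_{r-1}$.
Conversely, every such equivalence arises from a sequence of invariant patterns, whose $i$th position has the names $H_i/{\equiv}$.
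The final position is $B=H_r/{\equiv}$ with the facts $f([\vec a])=[f(\vec a)]$ for $\vec a$ from $H_{r-1}$.

An expression has at most $(d+1)^r$ nodes.
The orbit of a tuple of $O(d)$ expressions or reserve names is determined by writing it down with every rational replaced by its rank.
So there are $N=(m+L)^{O(L)}$ such orbits.
We guess $\equiv$ as a table over orbits and check the above conditions in time polynomial in $N$.

It remains to carry out the test of Lemma~\ref{lem:zero}.
Let $s$ consist of $\gnd(\phi)$, $D$, and the valid literals, over the names $B^+$.
For a set of literals $U$, let $c^U$ be $c$ without the literals complementary to members of $U$.
Starting from $U=\emptyset$, repeatedly add all $\ell$ with $c^U=\{\ell\}$ for some $c\in s$.
Each stage is invariant, so this stops after polynomially many stages in $N$, and each stage inspects only tuples of $O(d)$ names.
For the final $U$, all $c^U$ are in $\UP(s)$.
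If one is empty, $s$ is obviously inconsistent.
Otherwise, by induction on derivations, every clause of $\UP(s)$ includes some $c^U$: a unit clause with this property belongs to $U$, and so propagating it removes nothing from any $c^U$.
Thus a clause is in $\UP^+(s)$ iff it is valid or subsumed by some $c^U$.
We can now evaluate the subformulas of $\psi$ and their negations bottom-up, again with tables over orbits of $O(d)$-tuples.
\end{proof}

\begin{again}{Theorem~\ref{thm:complexity}}
For proper\plus\ $\phi$ and objective $\psi$, problems (a) and (b) are (i) coN2EXPTIME-complete, (ii) coNEXPTIME-complete for bounded $r$ or $h$, and (iii) coNP-complete if the width is bounded as well.
\end{again}
\begin{proof}
Theorem~\ref{thm:collapse} reduces (b) to (a) with $r=h+1$.
Membership follows from Lemma~\ref{lem:upper}, since $L$ is exponential, polynomial, and constant in the three cases.
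For hardness we take $\psi=\bot$, which by Proposition~\ref{prop:sound} is eventually believed iff no world satisfies $\phi$.
At height $0$ this is also equivalent to $\OO\phi\modelss\K{\bb^r}\bot$ for any $r\geq1$.

For (iii), take propositional clauses over nullary predicates.

For (ii), satisfiability of $\exists^*\forall^*$ sentences without equality and functions is NEXPTIME-hard \citep{L80}.
Replace the existential variables with distinct names, and turn the matrix into clauses using new predicates for its subformulas.
This gives a proper\plus\ KB of height $0$.
A world that satisfies it is a model of the sentence.
Conversely, if the sentence is satisfiable, the clauses have a Herbrand model on a finite non-empty set of names.
Letting all other names of that sort behave like one of these yields a world.

For (i), we use the problem of tiling a square of side $2^{2^q}$ whose bottom row begins with given tiles $\tau_1,\ldots,\tau_q$.
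It is N2EXPTIME-hard by the usual simulation of Turing machines \citep[Section~6.1]{BGG97}.
We build the coordinates by repeated pairing, as do \citet{CGP12}.
Take sorts $0,\ldots,q$, and for $i<q$ a binary symbol $p_i$ from sort $i$ to sort $i+1$, written $\langle x,y\rangle$.
For two names $a,b$ of sort $0$, assert $\fn{Dom}_0(a)$, $\fn{Dom}_0(b)$, $\fn{Min}_0(a)$, $\fn{Max}_0(b)$, $\fn{Succ}_0(a,b)$, and for $i<q$,
\begin{align*}
\fn{Dom}_i(x)\land\fn{Dom}_i(y)&\supset\fn{Dom}_{i+1}(\langle x,y\rangle),\\
\fn{Min}_i(x)&\supset\fn{Min}_{i+1}(\langle x,x\rangle),\\
\fn{Max}_i(x)&\supset\fn{Max}_{i+1}(\langle x,x\rangle),\\
\fn{Dom}_i(x)\land\fn{Succ}_i(y,y')&\supset\fn{Succ}_{i+1}(\langle x,y\rangle,\langle x,y'\rangle),\\
\fn{Succ}_i(x,x')\land\fn{Max}_i(y)\land\fn{Min}_i(y')&\supset\fn{Succ}_{i+1}(\langle x,y\rangle,\langle x',y'\rangle).
\end{align*}
Flattening with premises $p_i(x,y)=z$ gives clauses of height $q$.
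By induction on $i$, every world that satisfies them has a $\fn{Succ}_i$-walk through $2^{2^i}$ elements of $\fn{Dom}_i$, not necessarily distinct, from $\fn{Min}_i$ to $\fn{Max}_i$.
With injective $p_i$ and minimal predicates, $\fn{Dom}_i$ and $\fn{Succ}_i$ form exactly one simple path of this size, whose ends are the only elements of $\fn{Min}_i$ and $\fn{Max}_i$.

Now add $\fn{Dom}_q(x)\land\fn{Dom}_q(y)\supset\bigvee_\tau P_\tau(x,y)$, the incompatibility clauses from the proof of Theorem~\ref{thm:dichotomy} with $\fn{Succ}_q(x,x')$ in place of $\theta$, and for $1\leq j\leq q$,
\[
\fn{Min}_q(x_1)\land\textstyle\bigwedge_{i<j}\fn{Succ}_q(x_i,x_{i+1})\supset P_{\tau_j}(x_j,x_1).
\]
A satisfying world yields a tiling along the walk, where we choose the prescribed tiles in the first $q$ cells.
A tiling laid out on the simple path yields a satisfying world.
\end{proof}

\section{The Power of Batches}\label{app:power}

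The next lemma is the classical arc-colouring construction \citep{HE72}.

\begin{lem}\label{lem:colour}
There are a set $Y_j$ with $|Y_j|\geq\tow(j)$ and a map $\chi_j\colon Y_j^{j+1}\to\{1,2,3,4\}$ such that $\chi_j(y_0,\ldots,y_j)\neq\chi_j(y_1,\ldots,y_{j+1})$ whenever $y_i\neq y_{i+1}$ for all $i\leq j$.
\end{lem}
\begin{proof}
Let $Y_0=\{1,2,3,4\}$ and $\chi_0$ be the identity.
Let $Y_{j+1}$ consist of the subsets of $Y_j$ of size $|Y_j|/2$; all these sets $Y_j$ have even size.
For distinct $y,y'\in Y_{j+1}$ pick $\delta(y,y')\in y\setminus y'$, let $\delta(y,y)\in Y_j$ be arbitrary, and put
\[
\chi_{j+1}(y_0,\ldots,y_{j+1})=\chi_j(\delta(y_0,y_1),\ldots,\delta(y_j,y_{j+1})).
\]
If $y\neq y'\neq y''$, then $\delta(y,y')\notin y'$ and $\delta(y',y'')\in y'$, so the two differ and the property is inherited.
Finally, $|Y_0|=4$, $|Y_1|=6$, and $\binom{2a}{a}\geq2^{a+1}$ for $a\geq3$, whence $|Y_j|\geq2\,\tow(j)$.
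\end{proof}

\begin{again}{Theorem~\ref{thm:tower}}
For every $j\geq1$ there is a proper\plus\ $\phi_j$ with $O(j)$ symbol occurrences such that $\OO\phi_j\modelss\K\bb\bot$, but $\OO\phi_j\modelss\K k\bot$ fails for all $k\leq\tow(j)/(j+1)$.
\end{again}
\begin{proof}
Let $f$ have $j+1$ arguments of a sort of objects and take values in another sort, with distinct names $c_1,\ldots,c_4$.
Take the clauses $\bigvee_{l}f(x_0,\ldots,x_j)=c_l$ and, for $l=1,\ldots,4$,
\[
\textstyle\bigvee_{i\leq j}x_i=x_{i+1}\;\lor\;f(x_0,\ldots,x_j)\neq c_l\;\lor\;f(x_1,\ldots,x_{j+1})\neq c_l.
\]
Add to each of them the guards $\neg E_1(x)\lor\neg E_2(x)$ for each of its variables $x$.
Let $\phi_j$ consist of these clauses together with $Q(x)\lor E_i(x)$ and $\neg Q(x)\lor E_i(x)$ for $i=1,2$.

In a world that satisfies $\phi_j$, all guards are false.
Order the objects and colour the increasing $(j+1)$-tuples by $f$.
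Ramsey's theorem gives $j+2$ objects all of whose increasing tuples have the same colour, which violates a clause.
So $\phi_j\models\bot$.
As the height is $0$, Proposition~\ref{prop:sound} and Theorem~\ref{thm:collapse} give $\OO\phi_j\modelss\K\bb\bot$.

Now let $k(j+1)\leq\tow(j)$.
We select one case for each of $k$ successive splits.
Maintain an injection into $Y_j$ of the set $A$ of objects that have occurred as arguments so far; there is always room to extend it.
Give $f$ the value prescribed by $\chi_j$, make all predicates true, and give the spare constant a fixed value.
The selected facts lie in the assignment $u$ that treats all terms with arguments in the final set $A$ in this way.

Call a literal \emph{settled} if it is valid or subsumed by a fact of $u$.
Call it \emph{untouched} if it is a fact, or the negation of a fact, about a term that $u$ does not assign.
Call a clause \emph{safe} if it has a settled literal or two untouched ones.
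The valid literals and the facts of $u$ are safe.
A clause of $\gnd(\phi_j)$ whose objects all lie in $A$ has a settled literal, by Lemma~\ref{lem:colour} and the choice of $u$.
Every other clause of $\gnd(\phi_j)$ has two untouched predicate literals about an object outside $A$.

A safe unit clause is settled, and a settled literal is complementary to no settled or untouched literal.
So unit propagation preserves safety.
No safe clause is empty or subsumes $\bot$.
Hence $u\notin W_\varepsilon$, and the selected cases refute $\K k\bot$.
\end{proof}

\begin{again}{Proposition~\ref{prop:m}}
For objective $\psi$, it is undecidable whether $\OO(n=n)\modelss\M{\bb,3}\psi$.
\end{again}
\begin{proof}
By Trakhtenbrot's theorem, it is undecidable whether a first-order sentence $\xi$ about one binary relation $E$ has a finite model \citep{BGG97}.
Use one sort, a unary symbol $g$, and a binary symbol $f$.
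Obtain $\xi'$ from $\xi$ by relativising all quantifiers to $g(x)\neq x$ and replacing $E(x,y)$ with $f(x,y)\neq x$.
Let $\psi$ be $(\exists x\,g(x)\neq x)\land\xi'$.

Suppose $\xi$ has a finite model on a set $A$ of names.
Let the batch assign $g$ and $f$ on $A$ so that $g(a)\neq a$ for all $a\in A$ and $f$ encodes $E$.
Then apply $\uplus$ to $g(a)=a$, $f(a,a)=a$, and $f(a,b)=a$ for distinct names $a,b$.
This gives every remaining term over $f,g$ its first argument as value and adds nothing else.
The resulting setup is not potentially inconsistent.
A world that extends it satisfies $\psi$, so the setup does too, by Lemma~\ref{lem:world}(ii) and induction along Rules \ref{r:first}--\ref{r:all}.

Conversely, let $v$ be the final set of facts of a successful sequence of steps.
It is functional.
A $\uplus$-step on $g(a)=b$ with $a\neq b$ adds nothing about terms that already have a value, and would give several values to any term $g(a')$ that has none.
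So such a step adds nothing, and $v$ contains only finitely many facts $g(a)=b$ with $a\neq b$.
Extend $v$ to a world in which $g(a)=a$ wherever $v$ leaves $g$ undefined.
This world satisfies $\psi$ by Lemma~\ref{lem:world}(i), and so describes a finite model of $\xi$.
\end{proof}

\end{document}
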